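# Reasoning on Disjunctive Extensions of Simple Temporal Networks: A Complexity Dichotomy with Strict Bounds and a Time Origin

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the disjunctive metric constraints that can be added to simple temporal networks over rational time without losing tractability. Let Γ be a finite set of relations, each a Boolean combination of strict and non-strict integer bounds on time points and on their differences. Consistency of networks built from Γ and simple temporal constraints, with integer constants written in unary, is either polynomial or NP-complete. Hardness has only two sources, and one linear program decides all remaining cases. Within a bounded horizon, the same criterion covers calendars and mixtures of discrete and dense time. Unless P = NP, the tractable cases cannot be described by a finite list of classes: there are continuum many maximal tractable classes.

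## 1. Introduction

Temporal constraints are either qualitative or metric, and the limits of tractability are much better understood for the first kind. Krokhin, Jeavons and Jonsson (2003) classified all subsets of the Interval Algebra (Allen, 1983). Bodirsky and Kára (2010) classified all qualitative relations of any arity on rational time points.

Planning and scheduling problems usually need both kinds. The labeled model of Barber (2000) combines disjunctive metric constraints (Dechter, Meiri & Pearl, 1991), open and closed bounds, a time origin, and logical relations among disjuncts. It can therefore state any Boolean combination of bounds on time points and their differences. This includes qualitative and metric constraints on intervals, and unary constraints on durations. Its reasoning algorithms are exponential. Barber pointed out that the maximal tractable subclasses of such combined models were unknown, and proposed studying the expressive power of labeled constraints by algebraic methods.

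Several tractable extensions of simple temporal networks are known. Horn disjunctions of disequations can be added (Jonsson & Bäckström, 1998; Koubarakis, 2001). So can multiple time windows and disjunctions of two unary bounds (Kumar, 2005). Constraints such as x ≤ max(y, z) can be handled in pseudo-polynomial time (Bezem, Nieuwenhuis & Rodríguez-Carbonell, 2008). Comin and Rizzi (2018) settled particular combinations of the last two families. Dabrowski et al. (2024) studied running times for the unrestricted problem.

Complete classifications exist for neighboring settings. Bodirsky, Martin and Mottet (2018) treat discrete time without an origin. Bodirsky, Jonsson and von Oertzen (2012) treat extensions of full linear programming, where time windows and maxima already cause hardness. Krokhin, Jeavons and Jonsson (2004) treat qualitative interval relations in the presence of constraints on lengths. We know of no published classification for dense metric time with an origin and strict bounds.

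This paper gives that classification for all languages that include the simple temporal constraints:

- *A dichotomy.* Every finite set of relations of Barber's model with integer constants yields a polynomial or an NP-complete problem, when the constants of the simple constraints are written in unary. A language is hard if it expresses a certain pair of clauses, or if it induces a hard qualitative language on the fractional parts of time points. Otherwise we call it *tame*.

- *One algorithm.* A fixed level of the Sherali–Adams (1990) relaxation, taken on a grid of time values, decides every tame language of bounded arity. The level depends only on the arity. The same test yields a solution and the minimal network within a horizon.

- *No finite list.* There are continuum many maximal tame languages. In the qualitative setting with < and ≤, six classes suffice.

The main difficulty is that a network must both place each point between two consecutive integers and order the fractional parts, and each choice restricts the other. We show that a solution of the relaxation can be transformed so that the first choice becomes deterministic while the relaxation stays feasible. The second choice can then be read from what remains.

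Several ingredients come from earlier work. The decomposition of time is that of Alur and Dill (1994). Sampling an infinite domain is due to Bodirsky, Macpherson and Thapper (2013), and Mottet (2025) and Zhuk (2025) apply finite-domain relaxations to samples of qualitative temporal languages. Passing from polymorphisms to a finite algebra follows Bodirsky and Mottet (2016). Applying an operation to a list with prescribed frequencies is standard in the rounding of linear programs (Kun et al., 2012). Section 4.2 adapts to chains the iterated operations of Maróti and McKenzie (2008) and the semilattice edges of Bulatov (2004).

Section 2 fixes notation and states the three published results that we use. Section 3 states the main theorem and proves its hardness part. Section 4 develops the finite algebra, and Section 5 proves the algorithm correct. Section 6 counts the maximal classes, and Section 7 concludes.

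## 2. Basic Temporal Concepts

### 2.1 Relations and Networks

Time points range over ℚ, and T₀ = 0 is the origin.

- A *simple constraint* is x − y ≤ c or x − y < c, where c is an integer and x or y may be T₀.

- A *metric relation* is a relation defined by a Boolean combination of simple constraints. An interval is represented by its two endpoints.

- A *cell* is a set {c} or an open interval (c, c+1), with c an integer. Cells are linearly ordered in the natural way. We write [x] for the cell of x.

- A relation is *granular* if membership of a tuple depends only on the cells of its coordinates and on the order, including ties, of their fractional parts.

Every metric relation is granular. So are "x is an integer" and "x falls on a working day", when the unit is one day.

A *language* Γ is a set of granular relations, and Γ⁺ is Γ together with all simple constraints. A *Γ-network* is a finite set of variables with finitely many constraints from Γ⁺. It is *consistent within the horizon W*, for an integer W ≥ 1, if it has a solution in D_W = [−W, W] ∩ ℚ. The language *expresses* a relation if that relation is the projection of the solution set of some Γ-network.

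Let D be ℚ or D_W. A map f: Dᵐ → D *preserves* a relation R if, applied coordinatewise to m tuples of R with entries in D, it returns a tuple of R. It is a *polymorphism on D* if it preserves every relation of Γ⁺. Polymorphisms on ℚ preserve all expressed relations. Since Γ⁺ contains the simple constraints, every polymorphism is monotone and maps βᵐ into β for each cell β ⊆ D.

Let α be a strictly increasing map of [0,1) ∩ ℚ into itself with α(0) = 0. The map that keeps integer parts and applies α to fractional parts is called a *distortion*. Distortions preserve all granular relations.

An operation t is *idempotent* if t(x, …, x) = x. An idempotent operation of arity at least 3 is a *weak near-unanimity* (WNU) operation if

t(y, x, …, x) = t(x, y, x, …, x) = … = t(x, …, x, y).

It is a *near-unanimity* operation if this common value is x. A ternary near-unanimity operation is a *majority* operation. A *term* of a set of operations is a composition of those operations and projections. On a chain, a monotone idempotent operation always returns a value between its least and greatest arguments.

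### 2.2 Known Results

**Fact A** (Bodirsky & Nešetřil, 2006). Consider a countable relational structure whose automorphism group has finitely many orbits on r-tuples, for every r. Every relation preserved by all its polymorphisms is defined by an existentially quantified conjunction of atomic formulas.

The bijective distortions have finitely many orbits on the r-tuples of D_W. Moreover, membership in D_W is a conjunction of simple constraints. Therefore, *Γ expresses every relation on D_W that is preserved by all polymorphisms on D_W*.

**Fact B** (Valeriote, 2009; Kozik, Krokhin, Valeriote & Willard, 2015). Suppose that a finite algebra with idempotent operations has no ternary WNU term. Then some subalgebra has a quotient with at least two elements on which, for some module structure, every operation has the form r₁x₁ + … + rₘxₘ. This includes the case in which all operations are projections.

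A relation is *qualitative* if membership depends only on the order of the coordinates. The *six classes* of qualitative relations are the following three, together with their mirror images under reversal of time. A disjunct in brackets may be omitted.

- *min:* the relations preserved by the binary minimum.
- *mi:* conjunctions of clauses x ≠ z₁ ∨ … ∨ x ≠ zⱼ ∨ y₁ < x ∨ … ∨ yₗ < x [∨ y ≤ x].
- *ll:* conjunctions of clauses x₁ ≠ y₁ ∨ … ∨ xⱼ ≠ yⱼ ∨ z₁ < z ∨ … ∨ zₗ < z [∨ z = z₁ = … = zₗ].

**Fact C** (Bodirsky & Kára, 2010; for the clause forms, Bodirsky, 2021, Chapter 12). If a finite set of qualitative relations contains < and ≤ and is not included in one of the six classes, its consistency problem is NP-complete.

The original theorem has three further tractable cases, given by a constant operation, the operation *mx*, and its dual. The first violates < and the other two violate ≤.

## 3. Tame Languages

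### 3.1 Two Sources of Hardness

**Definition 1 (*Switch*).** For cells a < b, let

P(a,b) = {(x, y, z) : a ≤ [x], [y], [z] ≤ b, and at least one of x, y, z lies in b},

N(a,b) = {(x, y) : a ≤ [x], [y] ≤ b, and at least one of x, y lies in a}.

A language *has a switch* if it expresses both P(a,b) and N(a,b) for some a < b. ◊

**Definition 2 (*Fractional language*).** Let R be an r-ary granular relation and β = (β₁, …, βᵣ) a tuple of cells. Take the tuples of R in β₁ × … × βᵣ, discard the integer coordinates, and replace the others by their fractional parts. The resulting relation R[β] depends only on order, so we regard it as a qualitative relation. The *fractional language* Δ(Γ) consists of all R[β] of positive arity with R ∈ Γ⁺. It contains < and ≤. ◊

**Definition 3 (*Tame language*).** A language Γ is *tame* if it has no switch and Δ(Γ) is included in one of the six classes. ◊

**Example 1.** Consider the relations (x ≤ 0 ∨ y ≤ 0) and (x ≠ 0 ∨ y ≠ 0 ∨ z ≠ 0). Restricted to [0,1), they form a switch with a = {0} and b = (0,1). If the first relation is changed to (x < 0 ∨ y < 0), the language becomes tame (Section 6). Thus complexity cannot be determined from the topological closures of the relations.

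**Theorem 1 (*Main theorem*).** Let Γ be a set of granular relations.

i) If Γ is not tame, consistency is NP-hard for networks over some finite subset of Γ⁺. This holds both without a horizon and within a suitable fixed horizon.

ii) If Γ is tame, a Γ-network whose constraints have arity at most k, where k ≥ 3, is consistent within the horizon W iff the linear program of Figure 1 is feasible. For n variables, this program has size (2nW)^O(k).

### 3.2 Proof of Hardness

***Proof of Theorem 1(i):*** Suppose that Γ has a switch. Given a 3-CNF formula, create one time point for each literal. Impose N(a,b) on each pair of complementary literals and P(a,b) on the literals of each clause, using the networks that express these relations.

In any solution, the literals lying in b include no complementary pair and meet every clause, so the formula is satisfiable. Conversely, fix a₀ ∈ a and b₀ ∈ b. A satisfying assignment gives a solution that places true literals at b₀ and false ones at a₀. Only finitely many tuples over {a₀, b₀} need values for the auxiliary variables, so a fixed horizon suffices.

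Suppose instead that Δ(Γ) lies in none of the six classes. Choose one of its relations outside each class, and add < and ≤. By Fact C, this finite language is NP-complete. Its instances may be solved in (0,1) ∩ ℚ, which is order-isomorphic to ℚ. On that interval, R[β] is expressed by one constraint R and simple constraints that shift the variables by integers and fix the integer coordinates. Again a fixed horizon suffices. ◊

## 4. An Algebra of Cells

Fix a horizon W, and let B be the finite chain of cells contained in D_W. In this section and the next, polymorphisms are taken on D_W.

### 4.1 Cellular Polymorphisms

**Definition 4 (*Cell operations*).** A polymorphism f is *cellular* if [f(x₁, …, xₘ)] depends only on [x₁], …, [xₘ]. It then induces an operation on B. We write 𝒞 for the set of induced operations. ◊

The set 𝒞 contains the projections and is closed under composition. Its members are idempotent and monotone.

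**Theorem 2.** If Γ has no switch, then 𝒞 contains a ternary WNU operation.

***Proof:*** For any m-ary polymorphism f and any β ∈ Bᵐ, let f⁻(β) and f⁺(β) be the least and greatest cells that f reaches on β₁ × … × βₘ.

*i) Both f⁻ and f⁺ belong to 𝒞.* For each β, choose a point p_β at which the cell f⁻(β) is reached. Choose a rational ε ∈ (0,1) below every nonzero fractional part in these finitely many points. Let e be the distortion with α(s) = εs.

For x ∈ β₁ × … × βₘ, the point e(x) = (e(x₁), …, e(xₘ)) lies in the same cells and satisfies e(x) ≤ p_β. By monotonicity and the definition of f⁻, we have [f(e(x))] = f⁻(β). Hence x ↦ f(e(x)) is a cellular polymorphism inducing f⁻. For f⁺, use α(s) = 1 − ε(1 − s) for s > 0, with ε sufficiently small.

*ii) If 𝒞 has no ternary WNU operation, there are cells a < b on which every member of 𝒞 is a projection.* Take the subalgebra S and the quotient given by Fact B. Some two consecutive elements a < b of S have different images in the quotient. The set {a, b} is closed under 𝒞, because the operations are monotone and idempotent. Identify a and b with their images.

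Let φ ∈ 𝒞 act as Σ rᵢxᵢ, and put dᵢ = rᵢ(b − a). On the tuple with b in the positions of a set I and a elsewhere, the value of φ is a + Σ_{i∈I} dᵢ. Taking singletons for I shows that each dᵢ is 0 or b − a. By idempotence, at least one is b − a. If two were, monotonicity would give a + 2(b − a) = b, and so a = b. Thus exactly one is, and φ is a projection on {a, b}.

*iii) Such cells give a switch.* Let f be any polymorphism, and let p¹, …, pᵐ ∈ P(a,b). The cells of each pʲ dominate a pattern qʲ ∈ {(b,a,a), (a,b,a), (a,a,b)}. Coordinatewise,

[f(p¹, …, pᵐ)] ≥ f⁻([p¹], …, [pᵐ]) ≥ f⁻(q¹, …, qᵐ).

By (i) and (ii), the right side is one of the qʲ. The cells on the left lie between a and b, since f preserves simple constraints. Hence f preserves P(a,b). The same argument, with f⁺ and upper patterns (a,b) and (b,a), shows that f preserves N(a,b). By Fact A, Γ expresses both relations. ◊

### 4.2 Monotone Operations on Chains

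The next theorem provides terms that shrink a set of cells, unless the operation already acts as a majority on neighboring cells.

**Theorem 3.** Let g be a monotone idempotent ternary operation on a finite chain B. There are terms u and v_m (m ≥ 1) of g with the following property. Let S ⊆ B be nonempty and closed under g, and let g be a WNU operation on S. Then S has a nonempty subset E(S) such that:

i) v_m(y₁, …, yₘ) ∈ E(S) whenever the yᵢ lie in S and include min S and max S;

ii) E(S) is closed under u, and u is a near-unanimity operation on it;

iii) if E(S) = S, then g is a majority operation on every two consecutive elements of S.

***Proof:*** Let q = |B|. Put t₁ = g, and let tⱼ₊₁ be g applied to three copies of tⱼ on disjoint variables. Put t = t_q and x∘y = t(y, x, …, x).

On S, the term t is a WNU operation, and x∘y is the q-th iterate of the map y ↦ g(x, x, y). This map is monotone, so its orbits are monotone sequences and become constant within q steps. Thus x∘(x∘y) = x∘y.

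For x, z ∈ S, draw an edge x → z if x∘z = z ≠ x. Then x∘y is either x or the end of an edge from x. Let E(S) be the set of *sinks*, that is, elements with no outgoing edge. A sink e satisfies e∘y = e for all y ∈ S.

For an upward edge x → z and w, y ∈ S, we have:

(∗) if w ≥ x and y ≥ z, then w∘y ≥ z and y∘w ≥ z.

Indeed, w∘y ≥ x∘z = z, and y∘w = t(w, y, …, y) ≥ t(x, z, x, …, x) = z. The mirror statement holds for downward edges.

*The graph is acyclic.* Otherwise, follow a cycle from its least element until the first downward edge y → w. The element w lies between the start and y. Hence x ≤ w < z ≤ y for one of the upward edges x → z already traversed. By (∗), y∘w ≥ z > w, which contradicts y → w. In particular, E(S) is nonempty.

*Suitable bounds move every non-sink.* Suppose that e ≤ w ≤ e′, where e is a sink or min S, and e′ is a sink or max S. We claim that if w is not a sink, then w∘e ≠ w or w∘e′ ≠ w. By symmetry, assume that w → z with z > w. If e′ < z, then e′ is not max S and so is a sink, whereas (∗) gives e′∘z ≥ z > e′. Therefore e′ ≥ z, and (∗) gives w∘e′ ≥ z > w.

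Now define the term *Settle*(w; y₁, …, yₘ). Starting from w, it replaces the current value x by x∘yᵢ for i = 1, …, m, and it performs this pass q times.

Suppose that w lies between the least and greatest yᵢ, and that these two are bounds as in the claim. The current value stays between them. Each pass that starts at a non-sink follows at least one edge. A path has fewer than q edges, so the result is a sink. Put

v_m(y) = Settle(y₁; y), u(y) = Settle(t(y); y).

This proves (i), and shows that E(S) is closed under u. If all arguments of u but one equal a sink e, then t returns e and Settle leaves it unchanged. This proves (ii).

For (iii), let c and c′ be consecutive in S, in either order. Then g(c, c, c′) is c or c′. In the second case c∘c′ = c′, so c is not a sink. ◊

**Theorem 4.** Let g be a monotone idempotent ternary operation on a finite chain, and let S₁, …, Sₙ be subsets closed under g. Suppose that g is a majority operation on every two consecutive elements of each Sᵢ. Then some ternary term of g is the median on every Sᵢ.

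***Proof:*** A *test* τ consists of an index i and a triple (b,a,a), (a,b,a) or (a,a,b), with a ≠ b in Sᵢ. For every ternary term h, the value h(τ) lies in Sᵢ between a and b. A *limit* for τ is an element c_τ ∈ Sᵢ between a and b inclusive. A term *respects* a choice of limits if h(τ) lies between a and c_τ for every test τ.

Suppose that no term respects the limits c_τ = a. Move limits toward b, one element at a time, as long as this can be done with no term respecting them.

The j-th projection fails to respect the final limits. Hence there is a test τⱼ, with b in position j, whose limit cⱼ differs from b. Let c′ⱼ be the next element toward b. Since that limit cannot be moved, some term hⱼ has hⱼ(τⱼ) = c′ⱼ and respects all the other limits.

Consider h = g(h₁, h₂, h₃). At a test other than τ₁, τ₂, τ₃, all three arguments lie in the permitted interval, so the value of h does too. At τⱼ, assume a < b, the other case being symmetric. One argument is c′ⱼ and the other two lie between a and cⱼ. By monotonicity and the majority property on {cⱼ, c′ⱼ}, we obtain a ≤ h(τⱼ) ≤ cⱼ. So h respects the limits, a contradiction.

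Therefore some term h satisfies the majority identities on every Sᵢ. For a ≤ b ≤ c in Sᵢ, monotonicity gives b = h(a,b,b) ≤ h(a,b,c) ≤ h(b,b,c) = b. The other orders of the arguments are handled in the same way. ◊

## 5. The Reasoning Algorithm

### 5.1 The Consistency Test

**Definition 5 (*ℓ-system*).** An *ℓ-system* for a network assigns a probability distribution μ_Y to each set Y of at most ℓ variables, such that:

i) μ_Y has finite support and rational probabilities;

ii) its support consists of assignments Y → D_W satisfying all constraints whose variables lie in Y;

iii) if Y ⊆ Y′, then μ_Y is the marginal of μ_Y′. ◊

---

**Consistency-Test** (network with n variables and arity at most k, horizon W)

1. Let G be the set of multiples of 1/(n+1) in [−W, W].
2. For each set Y of at most k+1 variables, create a nonnegative unknown μ_Y(s) for each s: Y → G that satisfies the constraints inside Y.
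3. Require each μ_Y to have total mass 1, and impose the marginal equations.
4. Return *true* iff this linear program is feasible.

---

Figure 1: The consistency test

A solution in D_W has at most n distinct nonzero fractional parts, so a distortion moves it to G. Hence the test accepts every network that is consistent within the horizon. Conversely, a feasible program has a rational solution, which is a (k+1)-system. We turn this system into a solution in two steps. These steps belong only to the proof, so the sizes of the objects they use do not affect the running time.

### 5.2 Fixing the Cells

Polymorphisms act on systems as follows. Let μ be an ℓ-system, m a common denominator of its probabilities, and f an m-ary polymorphism. For each Y, form a list in which each assignment s occurs exactly m·μ_Y(s) times. Permute the list uniformly at random and apply f coordinatewise. Call the resulting distribution (fμ)_Y.

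Restricting the list for Y′ to a subset Y gives a uniformly permuted list for Y. Since f also preserves the constraints, fμ is an ℓ-system.

If f is cellular and induces φ, every cell that x takes under fμ has the form φ(β₁, …, βₘ), where each cell β occurs exactly m·Pr_μ(x ∈ β) times.

**Theorem 5.** Suppose that Γ has no switch. If a Γ-network has a (k+1)-system, then it has a k-system in which each variable takes values in only one cell.

***Proof:*** Consider all triples (μ, g, (S_x)) such that:

- μ is a (k+1)-system and g ∈ 𝒞 is ternary;
- for each variable x, the set S_x ⊆ B contains every cell that x takes under μ;
- each S_x is closed under g, and g is a WNU operation on it.

By Theorem 2, such a triple exists with every S_x equal to B. Choose one that minimizes Σ|S_x|.

*i) The extreme cells occur.* The variable x takes both min S_x and max S_x with positive probability. Otherwise we could remove the unused extreme, and the set would remain closed under g.

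*ii) E(S_x) = S_x for every x.* Let m be a common denominator of μ, and let f be a cellular polymorphism inducing the term v_m of Theorem 3. By (i) and Theorem 3(i), all cells that x takes under fμ lie in E(S_x).

By Theorem 3(ii), the product of the algebras (E(S_x); u) is a finite idempotent algebra with a near-unanimity operation. No operation Σ rᵢxᵢ on a nonzero module is a near-unanimity operation, because every rᵢ would have to act as zero. By Fact B, some ternary term g′ of u is therefore a WNU operation on every E(S_x). This term belongs to 𝒞. So (fμ, g′, (E(S_x))) is another admissible triple, and minimality gives E(S_x) = S_x.

*iii) Medians are available.* By Theorems 3(iii) and 4, some member of 𝒞 is the ternary median on every S_x. The Boolean majority function of any odd arity is a composition of ternary majorities (Post, 1941). Since medians commute with thresholds, the same composition computes the median on a chain. Hence, for each odd arity, some member of 𝒞 is the median on every S_x.

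*iv) Ties can be removed.* Let K be the set of k-systems whose supports are contained in those of μ. It is closed under rational convex combinations.

For a value a that x takes under μ, condition μ_{Y∪{x}} on x = a and take the marginal on Y, for each |Y| ≤ k. This gives a member of K in which x is constant. Thus none of the finitely many affine equations

Pr([x] ≤ β) = 1/2

holds throughout K. Some ν ∈ K then violates all of them. To see this, suppose that ν violates some of the equations and ν′ violates one more. All but finitely many rational mixtures of ν and ν′ violate each of these equations.

*v) Rounding.* Let m be an even common denominator of ν. Let β(x) be the least cell with Pr_ν([x] ≤ β(x)) > 1/2. By (iv), we also have Pr_ν([x] ≥ β(x)) > 1/2.

In any list of m cells with the frequencies of x, at least m/2 + 1 entries are at most β(x), and at least m/2 + 1 are at least β(x). So the median of the first m − 1 entries is β(x), whatever the order of the list. By (iii), there is an m-ary cellular polymorphism f that computes this median on every S_x. Under fν, each variable x lies in β(x) with probability 1. ◊

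### 5.3 Ordering the Fractional Parts

**Theorem 6.** Suppose that Δ(Γ) is included in one of the six classes. Let a Γ-network have arity at most k, where k ≥ 3. If it has a k-system in which each variable stays in one cell, then it has a solution in those cells.

***Proof:*** Give each variable in an integer cell its only possible value. For the other variables, replace all values in the system by their fractional parts, and let V be the finite set of these parts. Call the assignments in the supports *local assignments*. Those on a smaller set of variables are exactly the restrictions of those on any larger set of size at most k.

A constraint all of whose variables are integers is already satisfied. Every other constraint R becomes a constraint R[β] ∈ Δ(Γ), satisfied by all local assignments on its variables. It suffices to satisfy these constraints with *keys* from any linear order, since finitely many keys can be embedded in (0,1) ∩ ℚ. By symmetry we consider only min, mi and ll.

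Let m(x) be the least value of x in a local assignment. For a ∈ V, write x ⊑ₐ y if x = a implies y = a in all local assignments on {x, y}. This relation is transitive because k ≥ 3. By extending the order on its equivalence classes linearly, choose integers rₐ(x) such that:

- x ⊑ₐ y implies rₐ(y) ≤ rₐ(x);
- rₐ(x) = rₐ(y) iff both x ⊑ₐ y and y ⊑ₐ x.

*i) Class min.* Take key(x) = m(x). On each constraint, this is the coordinatewise minimum of finitely many satisfying tuples.

*ii) Class mi.* Take key(x) = (m(x), r_{m(x)}(x)), ordered lexicographically. Suppose that the keys falsify a clause

x ≠ z₁ ∨ … ∨ x ≠ zⱼ ∨ y₁ < x ∨ … ∨ yₗ < x [∨ y ≤ x].

Put a = m(x). Then x ⊑ₐ zᵢ and m(yᵢ) ≥ a for all i. Consider the local assignments on the constraint in which x = a; there is at least one. Each of them falsifies all disjuncts outside the brackets. So the last disjunct is present, and y ≤ a in each of them.

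Since key(y) > key(x), we have m(y) ≥ a. Thus y = a in each of these assignments, which gives m(y) = a and x ⊑ₐ y. It follows that key(y) ≤ key(x), a contradiction.

*iii) Class ll.* Take key(x) = (rₐ(x))_{a∈V}, listed by increasing a and ordered lexicographically. Two variables have equal keys iff they are equal in all local assignments. Suppose that the keys falsify a clause

x₁ ≠ y₁ ∨ … ∨ xⱼ ≠ yⱼ ∨ z₁ < z ∨ … ∨ zₗ < z [∨ z = z₁ = … = zₗ].

Then every local assignment falsifies the disequations.

If z, z₁, …, zₗ have equal keys, they are equal in every local assignment. The last disjunct must then be present, and the keys satisfy it, a contradiction.

Otherwise, let a be the least value for which rₐ is not constant on z, z₁, …, zₗ. In a local assignment with z = a, no zᵢ has a value b < a, because zᵢ ⊑_b z would force z = b. Every such assignment must therefore satisfy the last disjunct. Hence z ⊑ₐ zᵢ for all i, which also holds if there is no such assignment. So rₐ(zᵢ) ≤ rₐ(z) for all i, with strict inequality for some i. For that i, key(zᵢ) < key(z), a contradiction. ◊

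***Proof of Theorem 1(ii):*** We saw in Section 5.1 that consistency within the horizon implies feasibility. If the program is feasible, Theorems 5 and 6 give a solution in D_W. The program has at most (n|G| + 1)^{k+1} unknowns, where |G| = 2W(n+1) + 1, and its coefficients are 0 and ±1. ◊

### 5.4 Analysis of Temporal Complexity

**Theorem 7.** Let Γ be a finite set of metric relations.

i) Consistency of Γ-networks, with constants written in unary, is in P if Γ is tame, and is NP-complete otherwise.

ii) The same holds for networks over the finite language Γ ∪ {x < y, x ≤ y, y = x + 1, x = 0}. If the definitions in Γ do not mention T₀, it also holds without x = 0.

iii) If Γ is tame, a solution (when one exists) and the minimal network within a horizon W can be computed in time polynomial in W and the size of the network.

***Proof:*** *i)* Let C bound the absolute values of the constants in the network and in the definitions of Γ. Sort the values of a solution together with 0. If two consecutive values differ by more than C + 1, move all values on the side away from 0 one unit toward 0. The gap remains greater than C, so no relevant simple constraint changes its truth value.

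Repeating this gives a solution within W = n(C + 1), and a distortion moves it to G. Thus the problem is in NP, and Theorem 1 applies with a horizon of polynomial size.

*ii)* The four added relations are conjunctions of simple constraints. Conversely, they express a simple constraint with constant c by O(|c| + 1) constraints. If Γ does not mention T₀, replace the origin by a new variable and translate any solution so that this variable is 0.

*iii)* Solutions are closed under distortions, so the feasible values of each difference x − y form a union of cells. There are O(W) candidate cells, and each is tested by adding two simple constraints. This gives the minimal network.

To obtain a solution, fix a feasible cell for each difference in turn, including the differences with T₀. These choices determine the cells of all variables and the order of their fractional parts. ◊

The test is uniform in Γ, so it also handles simple constraints with arbitrary rational constants. Consider all rescalings of a finite metric language Γ by positive integers. If one of them is not tame, the problem is NP-hard. Otherwise, every network is decided in time polynomial in its size and in its constants, measured in units of their common denominator.

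Our bound depends on the values of the constants, rather than on their bit length. The relation x ≤ max(y, z) is tame. With binary constants it gives the max-atom problem, which is polynomially equivalent to mean-payoff games (Bezem et al., 2008).

## 6. Maximal Tractable Classes

A failure of tameness involves only finitely many relations. By Zorn's lemma, every tame set of metric relations is therefore contained in a maximal one. If P ≠ NP, Theorem 7 identifies these with the maximal classes all of whose finite subsets are tractable.

**Theorem 8.** There are continuum many maximal tame sets of metric relations.

***Proof:*** We first note a sufficient condition for the absence of a switch. Suppose that f is a binary polymorphism on ℚ for which f(x,y) and f(y,x) always lie in the same cell. Take x ∈ a and y ∈ b. If that common cell is not a, the tuples (x,y) and (y,x) show that f violates N(a,b). If it is a, the tuples (y,x,x) and (x,y,x) show that f violates P(a,b). Hence there is no switch.

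*i) The languages.* Let L = (0,1), and let H_d = (d, d+1) for d ∈ {3, 6, 9, …}. Write Same_d(x,y) when x and y both lie in L or both lie in H_d. Define

- O(x,y,z): x > 0 ∨ y > 0 ∨ z > 0;
- K_d(x,y): x, y ∈ L, or x = y ∈ H_d;
- J_d(x,y,z,w): Same_d(x,y) ∧ Same_d(z,w) ∧ (x ≠ y ∨ z ≠ w).

For A ⊆ {3, 6, 9, …}, let Γ_A consist of O, the relations K_d with d ∈ A, and the relations J_d with d ∉ A.

*ii) Each Γ_A is tame.* Its fractional relations are empty, full, =, <, ≤ or (x ≠ y ∨ z ≠ w), up to the order of the coordinates. All of them belong to the class ll.

For rational s ≥ 0, let h(s) be the length of the part of [0,s] outside the intervals (d−1, d+1) with d ∈ A. Define

F(x,y) = (max(x,y), −h(|x − y|), sign(x − y)).

The values lie in ℚ³, ordered lexicographically, where we identify an integer c with (c,0,0). Every element of this ordered group has an integer part and a fractional part. Embed the countable order of fractional parts in [0,1) ∩ ℚ, sending 0 to 0, and keep the integer parts. This embedding preserves the truth values of simple constraints, so we may treat F as an operation on ℚ.

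The map F fixes the origin and commutes with integer translations. It preserves <, because its first coordinate does. It also preserves ≤. Indeed, if the arguments grow and their maximum stays fixed, their distance cannot grow. The sign can then change only if the distance drops to 0, and in that case h strictly decreases. Thus F preserves all simple constraints. It preserves O because of its first coordinate.

If max(x,y) lies in an open cell, F(x,y) lies in that cell. Hence F preserves Same_d.

Let d ∈ A. For K_d, the only nontrivial case combines a pair in L with an equal pair in H_d. The two maxima and the two signs agree. Both distances lie in (d−1, d+1), where h is constant. So the two outputs are equal, and K_d is preserved.

Let d ∉ A, and let (x₁,y₁) and (x₂,y₂) satisfy Same_d. The distances |x₁ − x₂| and |y₁ − y₂| both lie in [0,1) or both lie in (d−1, d+1). On each of these intervals h is injective. Hence F(x₁,x₂) = F(y₁,y₂) implies x₁ = y₁ and x₂ = y₂, and J_d is preserved.

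Finally, for x ≠ y, both F(x,y) and F(y,x) lie in the cell containing the points just below max(x,y). By the initial remark, Γ_A has no switch.

*iii) Different languages are incompatible.* If A ≠ A′, the union of Γ_A and Γ_A′ contains both K_d and J_d for some d. It expresses

∃y, w: K_d(x,y) ∧ K_d(z,w) ∧ J_d(x,y,z,w).

This says that x and z lie in L ∪ H_d, and not both in H_d. Closing this relation downward by ≤ and restricting it to positive values gives N(L, H_d). Shifting and bounding O gives P(L, H_d). So the union has a switch.

The languages Γ_A therefore extend to pairwise different maximal tame sets. There are at most continuum many such sets, because the metric relations are countable. ◊

For A = ∅, the mirror image (x,y) ↦ −F(−x,−y) preserves both (x < 0 ∨ y < 0) and (x ≠ 0 ∨ y ≠ 0 ∨ z ≠ 0). The fractional relations of these two are empty or full. This proves the tameness claimed in Example 1.

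## 7. Conclusions

We have classified all extensions of simple temporal networks by Boolean combinations of integer bounds over rational time, with strict inequalities and a time origin. For finite languages and unary constants, each problem is polynomial or NP-complete. This covers the constraints on points, intervals and unary durations of Barber's model. In a hierarchy of contexts, the test applies to each context together with the constraints inherited from its predecessors.

Unless P = NP, the maximal tractable subclasses of this model admit no finite enumeration. They are nevertheless described by one criterion and decided by one linear program.

The results have three limits. Comparisons between two durations are not granular and are not covered. We do not classify the tame languages when constants are written in binary. Finally, for a finite metric language the condition on Δ(Γ) is a finite check, but we have not shown that the existence of a switch is decidable.
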